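\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\code}{\mathcal{C}}
\newcommand{\qeval}{\mathtt{QEval}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Evaluation Queries in Superposition and the Limits of\\
Parametrized Quantum Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The evaluation oracle of Nietner gives unconditional lower bounds for the classical optimizer of a variational algorithm. In this work we move the oracle into the circuit, where the cost function is evaluated in superposition. We show that for \emph{every} $q\geq3$, a quantum algorithm needs $\Omega(n)$ such queries to come within a constant of the optimal energy density of the Ising $q$-spin glass on $n$ spins. The queries may be exponentially precise, and the computation between them is unrestricted.

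Our main application is that QAOA fails on these instances up to depth $\Omega(n/\log n)$, with arbitrary mixers and with polynomially bounded angles tuned to the instance. Earlier results required $q$ even and depth $O(1)$ or, conditionally, $o(\log\log n)$. We also obtain a polynomial lower bound on the running time of quantum annealing. The proof replaces the transcript, which a quantum algorithm does not have, by a measurement on the purified disorder that returns a subspace.
\end{abstract}

\section{Introduction}

A variational quantum algorithm meets its input in two places. A classical optimizer evaluates a loss function of the parameters, and within each of these evaluations the circuit evaluates a cost function in superposition. Nietner~\cite{Nie23} modelled the first kind of access by an evaluation oracle and derived unconditional lower bounds from concentration. He left open whether a rigorous hardness result can be obtained in this way for the quantum approximate optimization algorithm (QAOA)~\cite{FGG14} on the random instances studied in~\cite{BGMZ22}.

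We prove such a result by studying the second kind of access. Let $J\in(\mathbb R^n)^{\otimes q}$ have independent standard Gaussian entries. The Ising $q$-spin glass is
\[
H_J(x)=\sqrt n\,\ip{J}{x^{\otimes q}},\qquad
\Sigma_n=\{\pm n^{-1/2}\}^n,\qquad
\OPT=\lim_{n\to\infty}\tfrac1n\Ex\max_{x\in\Sigma_n}H_J(x).
\]

\begin{definition}[Quantum Evaluation Oracle]
An algorithm has a finite-dimensional workspace with basis $\{|\alpha\rangle\}$. To query $\qeval_\Gamma(H)$ it specifies unit vectors $x_\alpha\in\mathbb R^n$ and numbers $\gamma_\alpha\in[-\Gamma,\Gamma]$, and the oracle applies
$|\alpha\rangle\mapsto e^{i\gamma_\alpha H(x_\alpha)}|\alpha\rangle$.
Between queries the algorithm applies arbitrary unitaries that do not depend on $H$. Its output is a function of a final measurement of $\alpha$.
\end{definition}

Randomness and intermediate measurements are included by the usual purification. One layer of QAOA is one query. By phase estimation, one query also simulates the classical oracle $\mathtt{Eval}_\tau$ of~\cite{Nie23}, with failure probability $O(1/(\tau\Gamma))$.

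\begin{theorem}[Hardness of Optimizing Spin Glasses]\label{thm:main}
For every integer $q\geq3$ there are $\epsilon,c>0$ such that the following holds for all large $n$. If a quantum algorithm makes at most $cn$ queries to $\qeval_\Gamma(H_J)$ with $\Gamma=e^{cn}$ and outputs $x\in\Sigma_n$, then
\[
\Pr\big[H_J(x)\geq(\OPT-\epsilon)n\big]\leq e^{-cn},
\]
where the probability is over $J$ and the algorithm.
\end{theorem}

The theorem has the following features.
\begin{enumerate}
\item It assumes no locality, stability or efficiency of the algorithm.
\item It covers all $q\geq3$, even or odd. The range is best possible: for $q=2$, a recent preprint shows that QAOA reaches $\OPT-\epsilon$ at a depth independent of $n$~\cite{OAI26}.
\item The bound on the probability is strong enough to rule out all parameters of a circuit of depth $\Omega(n/\log n)$ at once. No training procedure helps, even one that is handed the instance.
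\end{enumerate}

\subsection{Overview of Formalism}

Part~\ref{part:formalism} proves a lower bound for a search problem. We are given $e^{\sigma n}$ well-spread unit vectors, called codewords. The best codeword has energy of order $\sqrt\sigma\,n$. Theorem~\ref{thm:code} states that, as $\sigma\to0$, an algorithm with $o(n)$ queries obtains only a vanishing fraction of this energy.

For a classical algorithm one would follow the span $V$ of the queried points, as in~\cite{SER18}. Few codewords come close to $V$, and the energy of a codeword is still essentially unobserved when it first does so. A quantum algorithm has no such span, because it queries in superposition and can uncompute.

Following Zhandry~\cite{Zha19}, we purify the oracle. For Gaussian disorder this gives a bosonic Fock space. We split the disorder into three independent parts, which record the queries in the same way.
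\begin{itemize}
\item The \emph{witness} is measured, and the outcome is a low-dimensional subspace $V$. It replaces the span of the queries. The measurement is a Grassmannian version of covariant state estimation~\cite{Hay98,Key06}.
\item The \emph{counter} is used to count particles. It detects queries that are too weak to be visible in $V$.
\item The \emph{test} remains a classical tensor. It decides whether a codeword is good.
\end{itemize}
Observables on different parts commute. We show that at any time few codewords are noticed by the witness or the counter, and that a codeword about to be noticed is unlikely to be good. An exact identity shows that a codeword cannot become noticed without passing through this stage.

The number of queries enters through the rank of the Fourier frequencies of the state. Rank has been used before in quantum lower bounds for matrix problems~\cite{CHuL21,ACF26}.

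\subsection{Overview of Applications}

\paragraph{Prior Work:}
On sparse instances, light cones and the overlap gap property~\cite{CGPR19} obstruct QAOA up to logarithmic depth~\cite{FGG20,CLSS22}. For the dense model $H_J$ with even $q\geq4$, Basso, Gamarnik, Mei and Zhou~\cite{BGMZ22} proved a constant gap at constant depth. Anshu and Metger~\cite{AM23} reached depth $o(\log\log n)$, assuming a strengthened overlap gap property. They asked whether their concentration bounds extend to depth $\log n$ or even $n^\delta$.

Other lower bounds concern algorithms that are stable under perturbations of $J$, such as Lipschitz maps~\cite{HS21} and polynomials of degree $o(n)$~\cite{GJW20,HS25}. A query algorithm need not be stable. A single query already has effective degree $\Omega(n)$ in $J$, and degree $O(n)$ suffices to reach the optimum~\cite{HS25}. Circuit lower bounds for non-commuting spin glasses~\cite{AGK26} do not apply, since our optimum is a basis state. The concentration bound of~\cite{Nie23} gives nothing for queries to $H_J$ itself, since each $H_J(x)$ has variance $n$.

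\paragraph{Our Contribution:}
Section~\ref{sec:glass} reduces Theorem~\ref{thm:main} to the search problem. We reveal all but a fraction $\eta$ of the variance of $J$ to the algorithm. The near-optimal points of the revealed part are represented by a code of rate $O(\eta)$. To reach the optimum, the algorithm has to select a codeword on which the hidden part has energy $\Omega(\sqrt\eta\,n)$, and this is ruled out by Part~\ref{part:formalism}. Section~\ref{sec:param} gives the consequences for QAOA and annealing.

\subsection{Discussion and future work}

Our gap $\epsilon$ is small and not explicit. It is natural to expect that $o(n)$ quantum queries cannot exceed the threshold of message passing~\cite{EMS21,HS21}, but we do not prove this. Since $O(n^q)$ evaluations determine $H_J$, the query complexity is polynomial, and its exponent remains open. Finally, we obtain the hardness result sought in~\cite{Nie23,AM23} without proving concentration at large depth. Their questions about concentration itself are not settled here.

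\part{Formalism}\label{part:formalism}

\section{General}

\subsection{Set-Up}

Let $W=(\mathbb C^n)^{\otimes q}$. The Hermite expansion identifies square-integrable functions of $J$ with the Fock space $\bigoplus_K\Sym^K(W)$. We write $\Phi_K$ for the $K$-particle component of $\Phi$, and call the first tensor factor of a particle its \emph{head}. We use three standard facts.
\begin{itemize}
\item The annihilation operator of $t\in W$ is $a(t)=\sum_i\bar t_i\,\partial/\partial J_i$. For real $t$, multiplication by $\ip Jt$ equals $a(t)+a(t)^\dagger$.
\item The gradient removes a particle: $(\nabla\Phi)_K=\sqrt{K+1}\,\Phi_{K+1}$, with the last particle viewed as a separate register.
\item The $K$-particle component of $e^{i\ip JD}$ is a multiple of $D^{\otimes K}$.
\end{itemize}
Suppose that $t$ is a real unit tensor and that $\Phi$ has at most $d$ particles in the mode $t$. Then
\begin{equation}\label{eq:tail}
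\norm{e^{\beta\ip Jt/2}\Phi}^2=e^{\beta^2/2}\norm{e^{\beta a(t)}\Phi}^2
\leq e^{\beta^2/2+2\beta\sqrt d}\norm\Phi^2\qquad(\beta\geq0).
\end{equation}
Let $\norm J_{\rm inj}$ be the maximum of $|\ip J{y_1\otimes\dots\otimes y_q}|$ over complex unit vectors $y_i$. A union bound over a $\frac1{2q}$-net gives a constant $C_q$ with
\begin{equation}\label{eq:inj}
\Pr\big[\norm J_{\rm inj}>C_q\sqrt n\big]\leq e^{-n}.
\end{equation}

Write $J=(J_{\rm w}+J_{\rm c}+J_{\rm t})/\sqrt3$ with independent standard Gaussian tensors. Their Fock spaces are the witness, the counter and the test. After absorbing a factor $\sqrt{n/3}$ into $\gamma_\alpha$, a query multiplies $|\alpha\rangle$ by
\begin{equation}\label{eq:query}
\exp\big(i\gamma_\alpha\ip{J_{\rm w}+J_{\rm c}+J_{\rm t}}{x_\alpha^{\otimes q}}\big).
\end{equation}
We call $\max_\alpha|\gamma_\alpha|$ in \eqref{eq:query} its \emph{strength}. We run each query continuously, multiplying the exponent by a time in $[0,1]$. Fix an integer $1\leq r<n$.

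\begin{definition}[Admissible Vector]
A vector-valued function is \emph{admissible} if it is a finite sum
$\Phi=\sum_De^{i\ip{J_{\rm w}+J_{\rm c}+J_{\rm t}}D}\phi_D$,
where each $D$ is a real symmetric tensor in $U^{\otimes q}$ for some subspace $U=U_D$ of dimension at most $r$.
\end{definition}

The gradients of an admissible $\Phi$ in its three arguments coincide, and $\nabla\Phi$ is again admissible. The state $\Psi$ of an algorithm is admissible throughout its first $r$ queries. If their strengths sum to at most $B$, the product rule gives
\begin{equation}\label{eq:grad}
\norm{\nabla^j\Psi}_\infty\leq B^j,
\end{equation}
where $\norm\cdot_\infty$ is the supremum of the norm over the disorder.

\subsection{Thin Vectors}

For a set $A$ of tensor factors $\mathbb C^n$, let $C_A(d)=\sum_{\pi\in S_A}d^{\,\mathrm{cycles}(\pi)}\pi$, and let $\Sym_A=C_A(1)/|A|!$ be the symmetrizer. The \emph{content} of a box in a Young diagram is its column minus its row. We recall the following from~\cite{Juc74,OV96}.

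The operator $C_A(d)$ is central in $\mathbb C[S_A]$. On the isotypic component $\lambda$ it equals
$\prod_{\square\in\lambda}(d+\mathrm{content}(\square))=|A|!\dim V^d_\lambda/f_\lambda$.
Here $V_\lambda^d$ is the irreducible representation of $\mathrm U(d)$ and $f_\lambda$ is the dimension of that of $S_A$. For a further factor $j\notin A$,
\begin{equation}\label{eq:jucys}
C_{A\cup\{j\}}(d)=C_A(d)\,(d+X),\qquad X=\sum_{i\in A}(i\,j),
\end{equation}
and $X$ acts as the content of the added box. The operators $C_A(d)$ along a chain of sets commute, which justifies the fractions below.

A vector is \emph{thin} on $A$ if only diagrams with at most $r$ rows occur in it. Thinness passes to subsets of $A$. Admissible vectors are thin on the heads of each register. We have $X\geq-r$ on vectors that are thin on $A$, and $X\geq1-r$ on those that are thin on $A\cup\{j\}$. For a unit vector $z$, the partial expectation $\langle z|_jX|z\rangle_j$ counts the factors in $A$ that equal $z$.

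\begin{lemma}[Removing a Symmetric Block]\label{lem:pieri}
Let $d\geq r$. On vectors that are thin on $[K]$,
\[
\sum_{A\subseteq[K],\,|A|=k}\frac{C_{A^c}(d)}{C_{[K]}(d)}\,\Sym_A\leq\frac1{k!}\binom{k+r-1}k.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:jucys} every summand decreases with $d$, so let $d=r$. The sum is central. Taking its normalized trace on $\lambda$ and using Pieri's rule, we find the eigenvalue $\frac1{k!}\sum_\mu\dim V^r_\mu/\dim V_\lambda^r$. Here $\mu$ runs over the diagrams obtained from $\lambda$ by removing a horizontal strip of size $k$. These $V^r_\mu$ are distinct constituents of $V^r_\lambda\otimes\Sym^k(\mathbb C^r)^*$, and the claim follows by comparing dimensions.
\end{proof}

\subsection{The Span Measurement}

Let $dV$ be the Haar probability measure on $r$-dimensional subspaces $V\subset\mathbb C^n$. Let $P=P_V$ be the projector onto $V$ and $Q=1-P$. The Haar twirl of an operator $O$ is $C(n)^{-1}\sum_\pi\mathrm{tr}[O\pi^{-1}]\pi$~\cite{CS06}. Since $PQ=0$, this gives for disjoint $A,A'$
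\begin{equation}\label{eq:wg}
\int P^{\otimes A}\otimes Q^{\otimes A'}dV=\frac{C_A(r)\,C_{A'}(n-r)}{C_{A\cup A'}(n)}.
\end{equation}

\begin{definition}[Span Measurement]
Set $E_A(V)=\frac{C_A(n)}{C_A(r)}P^{\otimes A}$, where the fraction is taken to be zero outside the thin subspace. Let $E(V)$ act as $E_{[K]}(V)$ on the heads of the $K$-particle sector of the witness, and write $\Phi_V=E(V)^{1/2}\Phi$.
\end{definition}

By \eqref{eq:wg}, $\int E_A(V)\,dV$ is the projector onto the thin subspace. Hence $\int\norm{\Phi_V}^2dV=\norm\Phi^2$ for admissible $\Phi$. Moreover, by \eqref{eq:jucys} and \eqref{eq:wg}, on thin vectors and for any unit vector $z$,
\begin{equation}\label{eq:mean}
\int\norm{P_Vz}^2E_A(V)\,dV=\langle z|\frac{r+X}{n+X}|z\rangle .
\end{equation}

We prove three properties of this measurement. The first says that adding a particle changes the expectation of a function of $V$ only through the region where the function varies.

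\begin{lemma}[Continuity]\label{lem:cont}
Let $F(V)$ be a Lipschitz function with values in the operators on a further finite-dimensional register, and let $\mathsf T_K=\int E_{[K]}(V)\otimes F(V)\,dV$. Let $\mathsf L(V)$ be projectors on that register. Suppose that for almost every $V$ and all anti-Hermitian $Z$ with $\norm Z\leq1$, the derivative $\partial_ZF=\frac d{d\tau}F(e^{\tau Z}V)|_{\tau=0}$ satisfies $\norm{\partial_ZF}\leq\Lambda$ and $\partial_ZF=\mathsf L(\partial_ZF)\mathsf L$. If $\phi$ is thin on $[K+1]$, then for every $\psi$,
\[
|\langle\phi|\mathsf T_{K+1}-\mathsf T_K|\psi\rangle|
\leq2n^2\Lambda\int\norm{E_{[K]}^{1/2}\mathsf L\phi}\;\norm{E_{[K]}^{1/2}\mathsf L\psi}\,dV.
\]
\end{lemma}

\begin{proof}
Extend $\partial_Z$ complex-linearly in $Z$, so that $\partial_ZP=[Z,P]$, and write $\partial_{ij}$ when $Z$ is the matrix unit $e_{ij}$. Let $F'=\sum_{ij}e_{ji}\otimes\partial_{ij}F$, with $e_{ji}$ acting on factor $K+1$. Then $\norm{F'}\leq2n^2\Lambda$. Since $\partial_ZF=0$ whenever $Z$ commutes with $P$, we have $F'Q=PF'Q$.

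Let $X=\sum_{i\leq K}(i,K+1)$. The product rule gives
\[
\sum_{ij}\partial_{ij}\big(P^{\otimes K}\otimes e_{ji}Q\otimes F\big)
=(n+X)(P^{\otimes K}\otimes Q)\otimes F-(n-r)P^{\otimes K}\otimes1\otimes F+P^{\otimes K}\otimes F'Q.
\]
Here we used $(P^{\otimes K}\otimes1)X(1\otimes Q)=0$ and $\sum_{ij}e_{ji}[e_{ij},Q]=nQ-(n-r)$. The left side integrates to zero by Haar invariance. Multiply by $C_{[K]}(n)/C_{[K]}(r)$ and substitute $Q=1-P$ in the first term. Since $(n+X)(E_{[K]}\otimes P)=(r+X)E_{[K+1]}$, we obtain
\[
(r+X)(\mathsf T_{K+1}-\mathsf T_K)=\int E_{[K]}\otimes PF'Q\;dV.
\]
On vectors that are thin on $[K+1]$, the operator $(r+X)^{-1}$ is a contraction. It commutes with $E_{[K]}^{1/2}\otimes P$ and with $\mathsf L$. Pair the identity with $(r+X)^{-1}\phi$ and $\psi$, and apply Cauchy--Schwarz.
\end{proof}

The second property says that no direction outside $V$ is heavily occupied in the counter. Given $V$, decompose the counter according to the set $O$ of heads that lie in $V^\perp$, using the projectors $Q^{\otimes O}\otimes P^{\otimes O^c}$. Decompose further according to the diagram $\lambda$ of $S_O$ on these heads. Let $\mathsf G_V$ project onto the components with first row $\lambda_1\leq24n$.

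\begin{lemma}[Short Rows]\label{lem:short}
For admissible $\Phi$ it holds that $\int\norm{(1-\mathsf G_V)\Phi_V}^2dV\leq3^{-n}\norm\Phi^2$.
\end{lemma}

\begin{proof}
Let $\mathsf M_V=\sum_{|A|=n}Q^{\otimes A}\Sym_A$, where $A$ runs over sets of heads of the counter. For fixed $O$ this operator is central in $\mathbb C[S_O]$. Testing on a highest weight vector shows that its eigenvalue on $\lambda$ is at least $\binom{\lambda_1}n$. Thus $\mathsf M_V\geq24^n(1-\mathsf G_V)$.

The vector $\nabla^n\Phi$ can be obtained by removing $n$ particles from either the counter or the witness. With $K$ the particle number of the witness, this gives
\begin{align*}
\langle\Phi|E\otimes\mathsf M_V|\Phi\rangle
&=\frac1{n!}\langle\nabla^n\Phi|E\otimes Q^{\otimes n}\Sym_{[n]}|\nabla^n\Phi\rangle\\
&=\sum_K\sum_{A\subseteq[K],\,|A|=n}\langle\Phi_K|E_{A^c}\otimes Q^{\otimes A}\Sym_A|\Phi_K\rangle .
\end{align*}
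By \eqref{eq:wg}, the last operator integrates to $n!\binom{2n-r-1}n\frac{C_{A^c}(n)}{C_{[K]}(n)}\Sym_A$. Lemma~\ref{lem:pieri} bounds the total by $\binom{2n-r-1}n\binom{n+r-1}n\norm\Phi^2\leq8^n\norm\Phi^2$.
\end{proof}

The third property says that a very strong query is visible in $V$.

\begin{lemma}[Strong Queries]\label{lem:strong}
Let $\Psi$ be the state after at most $r-1$ queries of total strength at most $B$. Let $\Psi'=\sum_\alpha|\alpha\rangle\Psi'_\alpha$ result from one more query with points $u_\alpha$ and all $\gamma_\alpha=\beta>0$. Then
\[
\sum_\alpha\int\norm{Qu_\alpha}^2\,\norm{(\Psi'_\alpha)_V}^2dV\leq12(B^2+n)/\beta^2.
\]
\end{lemma}

\begin{proof}
On the branch $\alpha$, write $u=u_\alpha$, let $a=a(u^{\otimes q})$ act on the witness, and let $K_u=a^\dagger a$. For $X\in[-r,K]$, convexity gives $\frac{n-r}{n+X}\leq\frac{K-X}{K+r}+\frac n{n+K}$. Also $\langle u|X|u\rangle\geq K_u$. Therefore \eqref{eq:mean} yields
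\[
\int\norm{Qu}^2E(V)\,dV\leq\min\{2,(K-K_u+n)/K_u\}.
\]
The last query leaves $K-K_u$ unchanged, so its mean is at most $B^2$ by \eqref{eq:grad}. It displaces $a^\dagger$, so that $\norm{(a^\dagger+i\beta)\Psi'}^2=\norm{a^\dagger\Psi}^2\leq B^2+1$. For $\Pi=\one[K_u\leq\beta^2/4]$ we have $\norm{\Pi a^\dagger\Psi'}\leq\frac\beta2\norm{\Pi\Psi'}$, and hence $\norm{\Pi\Psi'}^2\leq4(B^2+1)/\beta^2$. Use the first bound in the minimum on $\Pi$ and the second on $1-\Pi$.
\end{proof}

\section{Special Case: Searching a Code}

\begin{definition}[$\sigma$-Code]
A set $\code$ of unit vectors in $\mathbb R^n$ is a \emph{$\sigma$-code} if $|\code|\leq e^{\sigma n}$ and, for every real unit vector $w$, at most $n$ elements $u\in\code$ satisfy $\ip uw^2\geq\sigma$.
\end{definition}

\begin{theorem}[Hardness of Searching a Code]\label{thm:code}
Let $q\geq3$ and $\delta\in(0,1]$. There is $\sigma_0>0$ such that every $\sigma\in(0,\sigma_0]$ admits a $c>0$ with the following property for all large $n$. Let $\code$ be a $\sigma$-code. If an algorithm makes at most $cn$ queries to $\qeval_{e^{cn}}(H_J)$ and outputs $u\in\code$, then
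$\Pr[H_J(u)\geq\delta\sqrt\sigma\,n]\leq e^{-cn}$.
\end{theorem}

Throughout this section $\sigma$ is small in terms of $q$ and $\delta$, and $n$ is large in terms of all three. We set
\[
\rho=4\sigma,\qquad s=\lceil75\rho n\rceil,\qquad
\ell=\Big\lfloor\frac{\delta^2\sigma n}{2700}\Big\rfloor,\qquad
r=\Big\lceil\frac{4\sigma n}{\ln(1/\sigma)}\Big\rceil .
\]
What matters is that $s/\ell$ stays bounded as $\sigma\to0$, while $r/\ell\to0$.

\subsection{Noticed Codewords}

Let $u\in\code$ and suppose that $v=P_Vu$ has $\norm v^2\leq2\rho$. Define
\begin{equation}\label{eq:mode}
z_u=\frac{u-v}{\norm{u-v}}\in V^\perp,\qquad
t_u=(u-v)\otimes(u-\bar v)\otimes(u+v+\bar v)\otimes u^{\otimes(q-3)} .
\end{equation}
On the counter, let $N_u$ count the heads equal to $z_u$, and let $M_u$ count the particles in the mode $t_u/\norm{t_u}$. These operators commute. The projector onto the event that $u$ is \emph{noticed} is
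\[
\mathsf Y_u(V)=
\begin{cases}
\one[N_u>s\text{ or }M_u>\ell]&\text{if }\norm{P_Vu}^2<\rho,\\
1&\text{if }\rho\leq\norm{P_Vu}^2\leq2\rho.
\end{cases}
\]
We will not need larger overlaps and set $\mathsf Y_u(V)=0$ there.

Every complex subspace $U$ of dimension at most $r$ satisfies
\begin{equation}\label{eq:count}
\#\{u\in\code:\norm{P_Uu}^2\geq\rho\}\leq Z_0:=25^rn.
\end{equation}
Indeed, the real and imaginary parts of $U$ span a real space of dimension at most $2r$. Its unit sphere has a $\frac12$-net of size at most $5^{2r}$, and each such $u$ has squared overlap at least $\rho/4=\sigma$ with a point of the net.

\begin{lemma}[Few Codewords Are Noticed]\label{lem:few}
For admissible $\Phi$ it holds that
\[
\sum_{u\in\code}\int\norm{\mathsf Y_u\Phi_V}^2dV\leq e^\ell\norm\Phi^2.
\]
\end{lemma}

\begin{proof}
Fix $V$. By \eqref{eq:count}, codewords with $\norm{P_Vu}^2\geq\rho$ contribute at most $Z_0\norm{\Phi_V}^2$. In what follows $u$ runs over the remaining codewords.

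\emph{The event $N_u>s$.} Consider a thin component $(O,\lambda)$ in the range of $\mathsf G_V$. As a counting device, apply a second span measurement to the heads $O$ and put
\[
\mathsf D_u=\int\one\big[\norm{P_{V'}z_u}^2\geq2\rho\big]E_O(V')\,dV'.
\]
On this component $-r\leq X\leq24n$, so \eqref{eq:mean} gives $\mathsf D_u\geq N_u/(25n)-2\rho$. Moreover, $\mathsf D_u$ is positive, and it commutes with $N_u$ because it is invariant under a phase rotation of $z_u$. Hence $\mathsf D_u\geq\rho\,\one[N_u>s]$.

If $\norm{P_{V'}z_u}^2\geq2\rho$, then $\norm{P_{QV'}u}^2\geq\norm{P_{V'}Qu}^2\geq\rho$. So $\sum_u\mathsf D_u\leq Z_0$ by \eqref{eq:count}, and
\begin{equation}\label{eq:second}
\sum_u\norm{\one[N_u>s]\Phi_V}^2
\leq\frac{2Z_0}\rho\norm{\Phi_V}^2+2|\code|\,\norm{(1-\mathsf G_V)\Phi_V}^2.
\end{equation}

\emph{The event $N_u\leq s$, $M_u>\ell$.} Let $\phi$ be the component of $\Phi_V$ with $K$ particles in the counter. For a set $A$ of $r$ particles, we also write $A$ for their heads, and $A'$ for their second tensor factors. The first two factors of $t_u$ are multiples of $z_u$ and $\bar z_u$, so
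\begin{equation}\label{eq:factorial}
\Big\langle\phi\Big|\one[N_u\leq s]\binom{M_u}r\Big|\phi\Big\rangle
\leq\sum_{|A|=r}\big\lVert\one[N_u\leq s]\,\langle z_u^{\otimes r}|_A\,\phi_{u,A}\big\rVert^2,
\qquad\phi_{u,A}=\langle\bar z_u^{\otimes r}|_{A'}\,\phi .
\end{equation}
On the right, $N_u$ counts heads in $A^c$. We use the heads to exploit the bound on $N_u$, and the second factors to sum over $u$.

Let $R_A=C_{A^c}(s)/C_{[K]}(s)$, acting on heads. Applying \eqref{eq:jucys} one factor at a time, starting with the last, we get
\[
\langle z_u^{\otimes r}|_A\,R_A^{-1}\,|z_u^{\otimes r}\rangle_A=\prod_{j=0}^{r-1}(s+N_u+j).
\]
This is at most $(3s)^r$ when $N_u\leq s$. Since $s>2r$, the operator $R_A^{-1}$ is positive definite on vectors that are thin on $A^c$, and it commutes with $\Sym_A$. By Cauchy--Schwarz, each summand in \eqref{eq:factorial} is therefore at most $(3s)^r\langle\phi_{u,A}|R_A\Sym_A|\phi_{u,A}\rangle$.

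Given $u$, all but $n$ codewords $u'$ have $\ip u{u'}^2<\sigma$. For these,
\[
|\ip{z_u}{z_{u'}}|\leq\frac{\sqrt\sigma+\rho}{1-\rho}\leq\sigma^{1/4}.
\]
The Gram matrix of the vectors $\bar z_u^{\otimes r}$ thus has absolute row sums at most $n+e^{\sigma n}\sigma^{r/4}\leq n+1$. So their projectors sum to at most $n+1$. By Lemma~\ref{lem:pieri}, the sum of \eqref{eq:factorial} over $u$ is at most $(n+1)(12s)^r\norm\phi^2/r!$. As $\binom\ell r\geq(\ell/2)^r/r!$, we conclude that
\begin{equation}\label{eq:third}
\sum_u\norm{\one[N_u\leq s,M_u>\ell]\Phi_V}^2\leq(n+1)(24s/\ell)^r\norm{\Phi_V}^2.
\end{equation}

Integrate \eqref{eq:second} and \eqref{eq:third} over $V$ and use Lemma~\ref{lem:short}. The total is at most $e^{Cr}\norm\Phi^2$ with $C$ depending only on $\delta$, and $Cr\leq\ell$ for small $\sigma$.
\end{proof}

\subsection{Freshness}

Let $S_u$ be the event $\ip{J_{\rm t}}{u^{\otimes q}}\geq30\sqrt\ell$. Put $\mathsf B_u=\mathsf Y_u\one[M_u\leq3\ell]$ and
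\[
m(\Phi)=\sum_{u\in\code}\int\norm{\one_{S_u}\mathsf B_u\Phi_V}^2dV.
\]
This is the mass of good codewords that are noticed although their own mode is weakly occupied.

\begin{lemma}[Freshness]\label{lem:fresh}
For admissible $\Phi$ it holds that $m(\Phi)\leq e^{-20\ell}\norm\Phi_\infty^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:inj}, the event $\norm{J_{\rm t}}_{\rm inj}>C_q\sqrt n$ contributes at most $|\code|e^{-n}\norm\Phi_\infty^2$. We work outside of it. Fix $u$ and $V$ with $\norm v^2\leq2\rho$, and let $t$ be the symmetrization of $t_u$. It is real, because conjugating $t_u$ exchanges its first two factors. In the symmetric algebra,
\[
(u-v)(u-\bar v)(u+v+\bar v)=u^3-u(v^2+v\bar v+\bar v^2)+v\bar v(v+\bar v).
\]
So $u^{\otimes q}-t$ is the symmetrization of five product tensors of norm at most $2\rho$. Its pairing with $J_{\rm t}$ is at most $10\rho C_q\sqrt n\leq\sqrt\ell$. Hence $S_u$ implies $g:=\ip{J_{\rm t}}{t}/\norm t\geq28\sqrt\ell$. Also $\kappa:=\norm t/\norm{t_u}\geq0.9$.

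Let $M'$ be the occupation of the mode $t/\norm t$ in the test. By \eqref{eq:tail} with $d=100\ell$ and $\beta=8\sqrt\ell$,
\[
\norm{\one[g\geq28\sqrt\ell]\,\mathsf B_u\Phi_V}
\leq e^{-16\ell}\norm{\mathsf Y_u\Phi_V}+\norm{\one[M_u\leq3\ell,\,M'>100\ell]\Phi_V}.
\]
The frequencies of $\Phi$ are symmetric and equal in all three registers. Therefore
\[
a_{\rm c}(t_u/\norm{t_u})\,\Phi_V=\kappa\,a_{\rm t}(t/\norm t)\,\Phi_V,
\]
and only one linear combination of these two modes is occupied. It follows that, given $M_u+M'$, the number $M_u$ is binomial with parameter $\kappa^2/(1+\kappa^2)\geq0.4$. If $M_u+M'>100\ell$, Hoeffding's inequality shows that $M_u\leq3\ell$ has conditional probability at most $e^{-26\ell}$. In particular $M_u>\ell$ has conditional probability at least $\frac12$. Thus
\[
\norm{\one[M_u\leq3\ell,\,M'>100\ell]\Phi_V}^2
\leq2e^{-26\ell}\norm{\one[M_u>\ell]\Phi_V}^2\leq2e^{-26\ell}\norm{\mathsf Y_u\Phi_V}^2.
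\]
Summing with Lemma~\ref{lem:few} gives $m(\Phi)\leq(6e^{-25\ell}+e^{(\sigma-1)n})\norm\Phi_\infty^2$.
\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:code}]
We allow $r-1$ queries with $\Gamma=e^\ell$. Their total strength is at most $n^2e^\ell$. Let $\pi$ be the success probability, and let $u_\alpha$ be the output for outcome $\alpha$. The tensor $J_{\rm t}-J/\sqrt3$ is symmetric in law and independent of $J$ and $\alpha$. Since $30\sqrt\ell\leq\delta\sqrt{\sigma n/3}$, the event $S_{u_\alpha}$ has probability at least $\pi/2$. Append a query at the points $u_\alpha$ with strength $e^{2\ell}$. This does not change the probability of $S_{u_\alpha}$, and the total strength is now $B\leq2e^{2\ell}$.

\emph{The progress measure.} Let $f$ equal $1$ on $[0,\rho]$ and $0$ on $[2\rho,1]$, and let it be linear in between. Define
\[
F_u(V)=f(\norm{P_Vu}^2)\,\Pi_u,\qquad\Pi_u=\one[N_u\leq2s,\,M_u\leq2\ell],\qquad
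\mathsf T_u=\int E(V)\otimes F_u(V)\,dV.
\]
Then $0\leq\mathsf T_u\leq1$, and $\mathsf T_u$ commutes with $\one_{S_u}$. For the current state $\Psi$ let
\[
p=\sum_{u\in\code}\langle\Psi|\one_{S_u}(1-\mathsf T_u)|\Psi\rangle .
\]
Initially all registers are empty, and \eqref{eq:count} gives $p\leq Z_0\Pr[S_u]\leq Z_0e^{-450\ell}$. At the end, keep only the term $u=u_\alpha$ on the branch $\alpha$. As $F_u\leq2\norm{Qu}^2$, Lemma~\ref{lem:strong} gives $p\geq\pi/2-O(n^4e^{-2\ell})$. Unitaries on the workspace do not change $p$, so it remains to bound its change during a query.

\emph{The boundary layer.} For $\rho\leq\norm{P_Vu}^2\leq2\rho$ let $\mathsf L_u=\one[N_u\leq2s+1,M_u\leq2\ell+1]$. For smaller overlaps, subtract $\one[N_u\leq2s-1,M_u\leq2\ell-1]$ from this projector. For larger overlaps let $\mathsf L_u=0$.

A configuration in $\mathsf L_u$ lies in $\mathsf B_u$, and it stays in $\mathsf B_u$ when one particle is removed. Writing $K_{\rm c}$ for the particle number of the counter, we obtain for admissible $\Phi$
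\begin{equation}\label{eq:layer}
\sum_u\int\norm{(1+K_{\rm c})^{1/2}\one_{S_u}\mathsf L_u\Phi_V}^2dV\leq m(\Phi)+m(\nabla\Phi).
\end{equation}

\emph{The change of $p$.} On the branch $\alpha$, a query is generated by $\gamma_\alpha(a+a^\dagger)$, summed over the three registers, with $a=a(x_\alpha^{\otimes q})$. The term on the test commutes with $\one_{S_u}(1-\mathsf T_u)$. For the other two it suffices to treat $a$, since the contribution of $a^\dagger$ is its complex conjugate.

On the counter, $a$ preserves the range of $\Pi_u$ and lowers each of $N_u,M_u$ by at most one. So $[\Pi_u,a]=\mathsf L_u\Pi_ua(1-\Pi_u)\mathsf L_u$. By Cauchy--Schwarz and \eqref{eq:layer}, this contributes at most $2\gamma\,(m(\Psi)+m(\nabla\Psi))$ to $|p'|$, where $\gamma$ is the strength of the query.

On the witness, with $\Psi$ standing for the branch $\alpha$ and $x=x_\alpha$,
\[
\langle\Psi|\one_{S_u}[\mathsf T_u,a]|\Psi\rangle
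=\sum_K\langle\Psi_K\otimes x^{\otimes q}|\,\one_{S_u}(\mathsf T_{u,K}-\mathsf T_{u,K+1})\,|(\nabla\Psi)_K\rangle .
\]
The vector $\Psi_K\otimes x^{\otimes q}$ is thin, because $x$ is one of the at most $r$ points queried on this branch. We check the hypothesis of Lemma~\ref{lem:cont} in each sector of fixed $K_{\rm c}$. When $V$ moves at unit speed, the normalized factors in \eqref{eq:mode} move at bounded speed and can be transported by a product unitary on $W$. The derivative of $\Pi_u$ is then its commutator with a one-particle operator of norm $O(K_{\rm c})$, which changes each of $N_u,M_u$ by at most one. The derivative of $f$ vanishes outside $[\rho,2\rho]$. So the hypothesis holds with $\mathsf L=\mathsf L_u$ and $\Lambda=O(1+K_{\rm c})$.

Apply Lemma~\ref{lem:cont}, Cauchy--Schwarz, and \eqref{eq:layer} for $\Psi$ and for $\nabla\Psi$. Together with Lemma~\ref{lem:fresh} and \eqref{eq:grad} this gives
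\[
|p'|=O(n^2\gamma)\big(m(\Psi)+m(\nabla\Psi)+m(\nabla^2\Psi)\big)=O(n^2\gamma B^4e^{-20\ell}).
\]
The total change of $p$ is $O(n^2B^5e^{-20\ell})=O(n^2e^{-10\ell})$. Hence $\pi=O(n^4e^{-2\ell})\leq e^{-\ell}$.
\end{proof}

\part{Applications}

\section{Preliminaries}

We use Gaussian concentration, Sudakov's minoration, the bound $\OPT\leq\sqrt{2\ln2}$, and one consequence of the Parisi theory. The latter combines known results and is derived in Appendix~\ref{app}.

\begin{lemma}[Exponential Moment in a Field]\label{lem:parisi}
For every $q\geq3$ there are $y,\chi>0$ such that, uniformly in $w\in\mathbb R^n$,
\[
\frac1{yn}\ln\Ex\exp\Big(y\max_{x\in\Sigma_n}\big[H_J(x)+n\ip wx\big]\Big)\leq\OPT+\chi\norm w^2+o(1).
\]
\end{lemma}

By Jensen's and Markov's inequalities, with maxima over $\Sigma_n$,
\begin{align}
\Ex\max_x\big[H_J(x)+n\ip wx\big]&\leq n\big(\OPT+\chi\norm w^2+o(1)\big),\label{eq:field}\\
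\Pr\big[\max_xH_J(x)\geq n(\OPT+\Delta)\big]&\leq e^{-y\Delta n+o(n)}.\label{eq:upper}
\end{align}
It is essential below that the exponent in \eqref{eq:upper} is linear in $\Delta$.

\section{Optimizing Spin Glasses}\label{sec:glass}

\subsection{Near-Optimal Points Form a Code}

The next proof uses Subag's observation that the average energy of many nearly orthogonal points concentrates strongly enough for a union bound over all directions~\cite{Sub24}.

\begin{lemma}\label{lem:iscode}
For $q\geq3$ there are $b\in(0,\frac12]$ and $D>0$ such that for every small $\Delta>0$ the following holds with probability $1-e^{-\Omega(n)}$. Every subset $\code$ of
$\mathcal S_\Delta=\{x\in\Sigma_n:H_J(x)\geq n(\OPT-\Delta)\}$
whose distinct elements satisfy $\ip u{u'}<b$ is a $D\Delta$-code.
\end{lemma}

\begin{proof}
\emph{Size.} Let $g$ be a standard Gaussian vector in $\mathbb R^n$. The function
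\[
J\mapsto\Ex_g\max_x\big[H_J(x)+\sqrt{\Delta n}\ip gx\big]
\]
is $\sqrt n$-Lipschitz. By \eqref{eq:field} it is at most $n(\OPT+(\chi+1)\Delta)$ with probability $1-e^{-\Omega(n)}$. In that case $\Ex_g\max_{u\in\code}\ip gu\leq(\chi+2)\sqrt{\Delta n}$. The points of $\code$ are at distance at least $1$ from each other, so Sudakov's minoration gives $\ln|\code|=O((\chi+2)^2\Delta n)$.

\emph{Cliques.} Put $R_0=128\chi\Delta$ and $j=\lceil R_0^{-3}\rceil$. For $R\in[R_0,b]$, an \emph{$R$-clique} is a set of $j$ points with all pairwise overlaps in $[R,2R]$. We show that for each fixed $R$, the set $\mathcal S_\Delta$ contains an $R$-clique with probability at most $e^{-n}$.

The barycenter of an $R$-clique has squared norm at most $3R$, and inner product at least $R$ with each member. So a $\sqrt R/4$-net of the sphere, of size at most $(9/\sqrt R)^n$, contains a point $w$ with $\ip wx\geq\sqrt R/4$ for every member $x$. Fix $w$, and consider the largest average energy of such a clique. By \eqref{eq:field}, applied to the field $\sqrt R\,w/(8\chi)$, its mean is at most $n(\OPT-R/(64\chi)+o(1))$. The average energy of each clique has variance at most $n(1/j+(2R)^q)\leq16R^3n$. Since $\Delta\leq R/(128\chi)$, Gaussian concentration bounds the probability in question by
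\[
(9/\sqrt R)^n\exp\Big(-\frac n{32\,(129\chi)^2R}\Big).
\]
This is at most $e^{-n}$ if $b$ is small enough in terms of $\chi$. We exclude $R$-cliques for the finitely many values $R=2^iR_0<b$.

\emph{Caps.} Let $w$ be a unit vector, and consider the $u\in\code$ with $\ip uw\geq\sqrt{2R_0}$. Color each pair according to whether its overlap is below $R_0$ or lies in $[2^iR_0,2^{i+1}R_0)$. No $j$ points are monochromatic in one of the latter colors. For the first color, their barycenter would have squared norm less than $R_0+1/j\leq2R_0$, which contradicts its overlap with $w$. By Ramsey's theorem, the number of such $u$ is bounded in terms of $\Delta$ alone. The same holds for $-w$. Any large enough $D\geq256\chi$ now works.
\end{proof}

\subsection{Optimizing Requires Searching}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $J=\sqrt{1-\eta}\,J_0+\sqrt\eta\,J_1$ with independent standard Gaussian tensors, and let $H,H_0,H_1$ be the corresponding Hamiltonians. Set
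\[
\sigma=3D\eta,\qquad\theta=\tfrac12yb^q\sqrt\eta,\qquad
G=\sqrt\eta\,\theta b^q=\frac{2\theta^2}y,\qquad\epsilon=\min\{\eta,G/8\}.
\]
The number $\delta=\min\{1,\theta/\sqrt\sigma\}$ does not depend on $\eta$. We can therefore fix $\eta$ so small that Theorem~\ref{thm:code} applies to $\delta$ and $\sigma$, and that $\sqrt\sigma\leq b/2$.

Let $\mathcal S=\{x\in\Sigma_n:H_0(x)\geq n(\OPT-3\eta)\}$. Choose $\code\subseteq\mathcal S$ greedily as a maximal set with pairwise overlaps below $b$. Every $x\in\mathcal S$ then has a representative $u(x)\in\code$ with $\ip x{u(x)}\geq b$. By Lemma~\ref{lem:iscode}, $\code$ is a $\sigma$-code with probability $1-e^{-\Omega(n)}$. We call such $J_0$ good.

\emph{Step 1: a near-optimal point has a representative with large $H_1$.} Fix a good $J_0$. For $u\in\code$, let $\mathcal A_u$ be the set of $J_1$ for which
\[
H_1(u)<\theta n,\qquad\max_xH(x)\leq n(\OPT+\epsilon),\qquad
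\max_{\ip xu\geq b}H(x)\geq n(\OPT-\epsilon).
\]
Let $\mathcal A'_u=\mathcal A_u+\theta\sqrt n\,u^{\otimes q}$. The shift multiplies the Gaussian density by $e^{-\theta H_1(u)-\theta^2n/2}$, so $\Pr[\mathcal A_u]\leq e^{3\theta^2n/2}\Pr[\mathcal A'_u]$.

The shift adds $nG(\ip xu/b)^q$ to $H(x)$. On $\mathcal A'_u$ the maximum of $H$ is therefore at least $n(\OPT+G-\epsilon)$. Any maximizer $x^*$ has gained at least $n(G-2\epsilon)$, which forces $|\ip{x^*}u|\geq b/2$. As $\code$ is a $\sigma$-code, each $J_1$ lies in at most $n$ of the sets $\mathcal A'_u$. Averaging over $J_0$ and using \eqref{eq:upper}, we get
\[
\Pr\Big[J_0\text{ good},\ J_1\in\bigcup_u\mathcal A_u\Big]
\leq n\,e^{3\theta^2n/2}e^{-y(G-\epsilon)n+o(n)}\leq e^{-\theta^2n/4+o(n)}.
\]
By \eqref{eq:upper} once more, the following holds with probability $1-e^{-\Omega(n)}$: every $x\in\mathcal S$ with $H(x)\geq n(\OPT-\epsilon)$ satisfies $H_1(u(x))\geq\theta n$.

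\emph{Step 2: the reduction.} Suppose the algorithm outputs $x$ with $H(x)\geq n(\OPT-\epsilon)$ with probability $\pi$. The tensor $J_0-\sqrt{1-\eta}\,J$ is symmetric in law and independent of $J$ and $x$. So with probability at least $\pi/2$ the algorithm succeeds and also
\[
H_0(x)\geq\sqrt{1-\eta}\,n(\OPT-\epsilon)\geq n(\OPT-3\eta).
\]
By Step 1, with probability at least $\pi/2-e^{-\Omega(n)}$ the tensor $J_0$ is good and $H_1(u(x))\geq\delta\sqrt\sigma\,n$.

For fixed $J_0$, a query to $H$ is a query to $H_1$ followed by a known unitary. The map $x\mapsto u(x)$, extended arbitrarily outside $\mathcal S$, is known as well. Theorem~\ref{thm:code} applies for every good $J_0$ and gives $\pi\leq e^{-\Omega(n)}$.
\end{proof}

\section{Parametrized Algorithms}\label{sec:param}

We regard $H_J$ as a diagonal operator on $n$ qubits. Let $\epsilon,c$ be as in Theorem~\ref{thm:main}, and let $\Pi_J$ project onto the energies at least $(\OPT-\epsilon)n$.

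\subsection{QAOA}

Let the initial state $\psi_0$ and the Hermitian mixers $B_1,\dots,B_p$ be independent of $J$. They may involve any number of ancillas. For $\vartheta=(\beta,\gamma)\in\mathbb R^{2p}$ put
\[
\psi_J(\vartheta)=e^{-i\beta_pB_p}e^{-i\gamma_pH_J}\cdots e^{-i\beta_1B_1}e^{-i\gamma_1H_J}\psi_0.
\]

\begin{corollary}[No Good Parameters Below Nearly Linear Depth]
For every $q\geq3$ and $k\geq1$ there is $c'>0$ such that the following holds for large $n$. If $p\leq c'n/\ln n$ and all $\norm{B_l}\leq n^k$, then with probability at least $1-e^{-c'n}$ over $J$,
\[
\sup_{\vartheta\in[-n^k,n^k]^{2p}}\norm{\Pi_J\psi_J(\vartheta)}^2\leq e^{-c'n}.
\]
\end{corollary}

\begin{proof}
The event $\norm{H_J}\leq2n$ has probability $1-e^{-\Omega(n)}$. On it, $h(\vartheta)=\Pi_J\psi_J(\vartheta)$ is a trigonometric polynomial with frequencies in $[-L,L]^{2p}$, where $L=2n^k$. So $h$ is unchanged by convolution in each variable with the de la Vall\'ee Poussin kernel
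\[
\mathcal K(t)=\frac{\cos Lt-\cos2Lt}{\pi Lt^2}.
\]
We have $|\mathcal K(t)|\leq\min\{L,t^{-2}\}$. For $|t|\leq L$, this shows that $|\mathcal K(t-t')|$ is at most $16L^3$ times the Cauchy density at $t'$. Hence
\[
\sup_\vartheta\norm{h(\vartheta)}\leq(16L^3)^{2p}\,\Ex_{\vartheta'}\norm{h(\vartheta')},
\]
where $\vartheta'$ has independent Cauchy entries. These are all at most $e^{cn}$ in absolute value, except with probability $2pe^{-cn}$. By Theorem~\ref{thm:main}, the right side has expectation over $J$ at most $(16L^3)^{2p}(e^{-cn/2}+2pe^{-cn})$. For small $c'$ this is at most $e^{-cn/4}$, and Markov's inequality completes the proof.
\end{proof}

In the language of~\cite{Nie23}, take as optimality criterion an energy density within $\epsilon/2$ of $\OPT$. The parametrized learning problem then has an empty solution set for all but an exponentially small fraction of instances.

\subsection{Quantum Annealing}

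\begin{corollary}[Annealing Needs Polynomial Time]
Let $q\geq3$ and let $\mathsf X$ be the sum of the single-qubit Pauli $X$ operators. Let $A,B:[0,t_f]\to[-1,1]$ be $1$-Lipschitz schedules. Evolve an initial state under $A(t)H_J+B(t)\mathsf X$, where the schedules and the initial state are independent of $J$. Then the final state satisfies $\Ex_J\norm{\Pi_J\psi}^2\leq O(t_f^3/\sqrt n)+e^{-\Omega(n)}$. In particular, constant success probability requires $t_f=\Omega(n^{1/6})$.
\end{corollary}

\begin{proof}
Assume $\norm J_{\rm inj}\leq C_q\sqrt n$. Then all derivatives of $H_J$ on the unit ball have injective norm $O(n)$. Let $\Delta_i$ be the difference under flipping spin $i$, which is a step of length $2/\sqrt n$. By Taylor's formula, $(\Delta_iH_J)_i$ has Euclidean norm $O(\sqrt n)$. Off the diagonal, $(\Delta_i\Delta_jH_J)_{ij}$ agrees with a matrix of operator norm $O(1)$ up to entries of size $O(n^{-1/2})$. Bounding operator norms by absolute row sums, we find
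\[
\norm{[H_J,\mathsf X]}=O(n),\qquad\norm{[H_J,[H_J,\mathsf X]]}=O(n),\qquad
\norm{[\mathsf X,[\mathsf X,H_J]]}=O(n^{3/2}).
\]
Divide $[0,t_f]$ into $\lfloor cn\rfloor$ intervals of length $\tau$. On each, replace the Hamiltonian by its average, at a cost of $O(\tau^3\norm{[H_J,\mathsf X]})$. Then apply the second-order product formula, at a cost of $O(\tau^3n^{3/2})$~\cite{CST21}. The result is a circuit with $\lfloor cn\rfloor$ queries and total error $O(t_f^3/\sqrt n)$, to which Theorem~\ref{thm:main} applies.
\end{proof}

\appendix
\part*{Appendix}

\section{Omitted Proof of Lemma~\ref{lem:parisi}}\label{app}

Let $\xi(t)=t^q$. For a nondecreasing, right-continuous and integrable $\zeta:[0,1)\to[0,\infty)$, let $\varphi_\zeta$ solve
\[
\partial_t\varphi=-\tfrac12\xi''(t)\big(\partial_x^2\varphi+\zeta(t)(\partial_x\varphi)^2\big),\qquad\varphi(1,x)=|x|.
\]
Let $Y_0=0$ and $dY_t=\xi''\zeta\,\partial_x\varphi(t,Y_t)\,dt+\sqrt{\xi''}\,dW_t$. We use the following results.
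\begin{enumerate}
\item $\OPT=\min_\zeta\big[\varphi_\zeta(0,0)-\frac12\int_0^1t\xi''\zeta\,dt\big]$, and the minimum is attained~\cite{AC17}.
\item In the supremum norm, $\varphi_\zeta$ is Lipschitz in $\zeta\in L^1$. For $t<1$ it is smooth and even in $x$, and $\partial_x^2\varphi$ is bounded on $[0,t]\times\mathbb R$. The function $U(t)=\Ex[\partial_x\varphi(t,Y_t)^2]$ satisfies $U'(t)=\xi''(t)\,\Ex[\partial_x^2\varphi(t,Y_t)^2]$. For the minimizer, $U(t)=t$ and $U'(t)\leq1$ on the support of $d\zeta$. See~\cite{CHL18}, and~\cite[Section~6]{EMS21} for general mixtures. These statements involve $\xi$ only on $[0,1]$ and do not depend on the parity of $q$.
\item (Positivity principle~\cite{Pan07}.) For every $\delta>0$ there is a mixture $g$ of centered Gaussian processes on the unit sphere with the following property. For any probability measure $\nu$, two samples from the measure proportional to $e^g\nu$ have overlap below $-\delta$ with averaged probability at most $\delta$. The variance of $g$ is bounded in terms of $\delta$ alone, independently of the dimension.
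\end{enumerate}

\paragraph{The minimizer is positive at zero:}
Let $\zeta$ be the minimizer. It is not identically zero, since that would give $\OPT=\sqrt{2q/\pi}>\sqrt{2\ln2}$. Let $t_0=\inf\{t:\zeta(t)>0\}$, and suppose $t_0>0$. Then $Y_{t_0}$ is a centered Gaussian of variance $\xi'(t_0)$, and $\partial_x\varphi$ is odd. The Gaussian Poincar\'e inequality gives
\[
t_0=U(t_0)\leq\frac{\xi'(t_0)}{\xi''(t_0)}U'(t_0)\leq\frac{t_0}{q-1},
\]
which is impossible. So $t_0=0$. For small $t>0$ we have $U(t)=O(t^{q-1})<t$, and such $t$ are not in the support of $d\zeta$. Hence $\zeta$ equals a positive constant near zero. We call this constant $y$.

\paragraph{Interpolation:}
We use Guerra's interpolation~\cite{Gue03} for fractional moments, as in~\cite{Tal07}. Let $\zeta'$ be a step function with values $y=y_1<\dots<y_m$ on intervals $[t_{l-1},t_l)$, where $t_0=0$ and $t_m=1$. Let $\beta>y_m$. Take a Ruelle cascade $(v_\omega)_{\omega\in\mathbb N^m}$ with parameters $y_l/\beta$, see~\cite{Pan13}. Write $t(\omega,\omega')=t_l$ if the longest common prefix of $\omega$ and $\omega'$ has length $l$.

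Let $Z_1(\omega),\dots,Z_n(\omega)$ and $Z_0(\omega)$ be independent Gaussian processes. The first $n$ have covariance $\xi'(t)$ and form a vector $Z(\omega)$. The last has covariance $t\xi'(t)-\xi(t)$. Let $H^1,H^2,\dots$ be independent copies of $H_J$. Define
\begin{align*}
\mathcal H_\tau(x,\omega)&=\sqrt\tau\big(H^{\omega_1}(x)+\sqrt nZ_0(\omega)\big)+\sqrt{(1-\tau)n}\,\ip{Z(\omega)}x+n\ip wx,\\
\mathcal F(\tau)&=\frac1\beta\,\Ex\ln\sum_{x,\omega}v_\omega e^{\beta\mathcal H_\tau(x,\omega)}.
\end{align*}
With $R=\ip x{x'}$ for two Gibbs samples, Gaussian integration by parts gives
\[
\mathcal F'(\tau)=-\frac{\beta n}2\,\Ex\Big\langle\one[\omega_1=\omega_1']\big(\xi(R)-\xi(t)-(R-t)\xi'(t)\big)\Big\rangle .
\]
The expression in parentheses is nonnegative for $R\geq0$, by convexity. Add the perturbation of item 3, evaluated at the unit vectors $x\otimes e_{\omega_1}$. The dimension-free statement extends to this countable set by truncation. The perturbation changes $\mathcal F$ by $O_\delta(1)$, and with it the derivative is at most $O(\beta\delta n)$. Thus $\mathcal F(1)\leq\mathcal F(0)+o(n)$, uniformly in $w$.

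The standard recursion for cascades evaluates both endpoints and gives
\begin{align*}
\mathcal F(1)&\geq\frac1y\ln\Ex\,e^{y\max_x[H_J(x)+n\ip wx]}+\frac n2\int_0^1t\xi''\zeta'\,dt,\\
\mathcal F(0)&\leq\sum_i\varphi_{\zeta'}(0,\sqrt n\,w_i)+\frac{n\ln2}\beta .
\end{align*}
By item 2, $\varphi_\zeta(0,h)\leq\varphi_\zeta(0,0)+\chi h^2$ for some $\chi>0$. Let $n\to\infty$, then $\beta\to\infty$, and then $\zeta'\to\zeta$ in $L^1$. The lemma follows from item 1.\qed

\end{document}
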